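# Convex Monopoly Pricing Characterizes Equilibrium Existence in Multi-Product Price Competition with Substitutes and Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study price competition among multi-product firms. Demand comes from a representative consumer model with a smooth regularization function, positive market shares and substitutable alternatives. Call such a model *regular* if a monopolist's revenue is concave in the market shares, whichever alternative is treated as the outside option. We prove that a pure-strategy price equilibrium exists for every ownership structure and all convex Lipschitz costs if and only if the model is regular. The ownership structures include those with no outside option. Regularity is also equivalent to the concavity of every firm's revenue in its own shares, and to the sufficiency of the first-order pricing conditions.

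The criterion gives equilibrium existence for the Marginal Distribution Model when the marginal densities are log-concave with supports unbounded above. It also covers nested versions of that model of any depth, and the heteroscedastic exponomial model. Regular models can match any symmetric matrix of positive cross-price effects at a given price, and a nested family of them can be estimated by linear programming.

## 1 Introduction

A firm that prices a product line needs a demand model that fits its data and leads to a solvable pricing problem. Yan et al. [22] meet both needs with the Marginal Distribution Model (MDM), a representative consumer model with a separable regularization function. They show that profit is concave in the market shares under one shape condition on the products' marginal distributions and a mirror-image condition on the outside option.

Their seller does not face competitors who respond. Once the response is modeled, we need a price equilibrium, and its existence is a long-standing difficulty when firms sell several products. Two approaches are common:

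- The first restricts the distribution of tastes. Caplin and Nalebuff [7] obtain existence for a broad nonparametric class, but each firm sells one product. Their argument uses quasi-concavity of profit in price, which fails for a multi-product firm even under the Multinomial Logit (MNL) model [14].
- The second restricts the functional form. It handles multi-product firms under logit, nested logit, linear and related demands by using the algebra of each system.

It is natural to ask whether convexity of the monopoly problem carries over to competition. By itself it does not.

**Example 1.** Take one product and one other alternative. Suppose that the product has share $s$ when its price premium is
$$Q(s)=\log\frac{1-s}{s}-50s^2 .$$
This is an MDM that satisfies the conditions in [22], and the revenue $sQ(s)$ is concave. Now let a competitor sell the other alternative. Up to an affine term its revenue is $-(1-s)Q(s)$, whose second derivative at $s=1/6$ is $6.8>0$. Theorem 1 below shows that for some convex costs this duopoly has no pure-strategy equilibrium.

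In this paper we show that, for smooth substitutable demand with positive shares, this is the only obstruction. With $N+1$ alternatives there are $N+1$ monopoly problems, one for each choice of outside option. If all are convex in the market shares, then so is the problem of any firm facing any set of rivals at any prices, and an equilibrium exists. If one is not convex, some duopoly with convex costs has no equilibrium.

The main idea is that convexity of the monopoly problems is equivalent to a comparison between the matrices of price effects at two share vectors. When a firm reduces all its shares in proportion, no rival loses share. The two resulting share vectors therefore qualify for the comparison, which can then be restricted to the firm's own products.

Section 2 reviews related work. Section 3 states the characterization and applies it to nested MDMs. Section 4 discusses estimation and modeling flexibility, and Section 5 concludes. Proofs are in the appendices.

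## 2 Literature Review

### 2.1 Monopoly Pricing with Choice Models

Song and Xue [21] and Dong et al. [8] showed that MNL profit is concave in the market shares. Li and Huh [17] extended this to the nested logit model, and Alptekinoğlu and Semple [2] obtained a convex formulation for the exponomial model. Natarajan et al. [19] introduced MDM, and Yan et al. [22] proved its convexity result. Armstrong and Vickers [4] study multi-product pricing through consumer surplus as a function of quantities. Proportional changes in quantities are central to their analysis, as they are to ours.

### 2.2 Price Competition with Choice Models

For single-product firms, existence is known under generalized concavity of the taste distribution [7], and under market share bounds for mixed logit demand [1].

For multi-product firms, Konovalov and Sándor [16] and Morrow and Skerlos [18] treat logit demand. Gallego and Wang [12] and Garrido [13] treat nested demand, and Federgruen and Hu [10] treat linear demand. Nocke and Schutz [20] use aggregative games to handle a broad class of demands with independence of irrelevant alternatives, together with nested extensions. Empirical work following Berry et al. [5] usually takes existence as given and works with the first-order conditions.

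To our knowledge, no necessary and sufficient criterion of the kind below has been given. It assumes no functional form or aggregative structure. It does not contain all the results above, since we assume a common price sensitivity and positive shares. We claim no novelty for the logit and nested logit cases.

Two ingredients have precedents. The monotonicity of inverse demand under substitution is standard [6]. Regularization functions built from sums of nest terms are used by Fosgerau et al. [11].

## 3 Multi-Product Price Competition with a Representative Consumer

Let $\mathcal N=\{0,\dots,N\}$ with $N\ge1$. Let $\Delta$ be the unit simplex on $\mathcal N$, $\Delta^\circ$ its relative interior, and $\mathcal T=\{d:\sum_jd_j=0\}$. At prices $p\in\mathbb R^{\mathcal N}$ the market shares are
$$x(p)=\arg\max_{x\in\Delta}\{-p\cdot x-C(x)\}.\tag{1}$$
Deterministic valuations are absorbed into $C$, and the price sensitivity is normalized to one.

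**Assumption (\*)**

1. $C$ is continuous on $\Delta$. It is twice continuously differentiable on $\Delta^\circ$, with Hessian positive definite on $\mathcal T$.
2. For every $p$, every solution of (1) lies in $\Delta^\circ$.
3. The alternatives are substitutes: $\partial x_j/\partial p_k\ge0$ for $j\ne k$.

The assumption covers additive random utility models whose shocks have finite means and a positive density, under the usual smoothness conditions on the choice probabilities [15].

By parts 1 and 2, demand is unique and continuously differentiable. Each $x\in\Delta^\circ$ is the demand at the prices $\pi(x)=-\nabla C(x)$, which are determined up to a common constant. We normalize $\sum_j\pi_j(x)=0$.

Let $H(x)=-\partial x/\partial p$, evaluated at $\pi(x)$. This matrix is symmetric and positive semidefinite, and its kernel is spanned by $\mathbf 1$. It inverts the Hessian in the sense that
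$$a^\top H(x)a=\max_{d\in\mathcal T}\{2a\cdot d-d^\top\nabla^2C(x)d\}.\tag{2}$$

If alternative $k$ has price zero and one firm sells all the others, that firm's revenue is
$$R_k(x)=\sum_jx_j\big(\pi_j(x)-\pi_k(x)\big)=(x-e_k)\cdot\pi(x).$$

**Definition.** The model is *regular* if $R_k$ is concave on $\Delta^\circ$ for every $k\in\mathcal N$.

### 3.1 Equilibrium Model

A *market* partitions $\mathcal N$ into one or more firms and a possibly empty set $O$. No firm owns all of $\mathcal N$. Each alternative $j\in O$ has a fixed price $q_j$. The usual setting is $O=\{0\}$ and $q_0=0$.

Firm $F$ has a cost $c_F$ that is convex and Lipschitz on $\Delta_F=\{\xi\in\mathbb R^F_+:\sum_j\xi_j\le1\}$. It chooses $p_F\in\mathbb R^F$, serves its demand, and earns
$$p_F\cdot x_F(p)-c_F(x_F(p)).$$
An *equilibrium* is a pure-strategy Nash equilibrium of this game.

Fix the prices outside $F$. Each $\xi$ in the interior $\Delta_F^\circ$ is then the firm's demand at a unique price vector $P(\xi)$ (Lemma 2). With constant marginal costs $w_F$, the firm's first-order conditions are
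$$p_F-w_F=H_{FF}(x)^{-1}x_F,\qquad x=x(p).\tag{3}$$

Our main result is the following.

**Theorem 1.** *Under Assumption (\*), the following are equivalent.*

*(i) The model is regular.*

*(ii) For every nonempty $F\subsetneq\mathcal N$ and all prices outside $F$, the revenue $\xi\cdot P(\xi)$ is concave on $\Delta_F^\circ$.*

*(iii) For every such $F$, all prices outside $F$ and all constant marginal costs, every solution of (3) is a best response.*

*(iv) Every market has an equilibrium.*

The key step is an equivalent form of regularity.

**Proposition 1.** *Under Assumption (\*), the model is regular if and only if, for all $x,x'\in\Delta^\circ$ and $t\in(0,1)$,*
$$x'\ge tx\ \text{ componentwise}\quad\Longrightarrow\quad H(x')\succeq t^2H(x).\tag{4}$$

Since
$$a^\top Ha=\sum_{j<k}\frac{\partial x_j}{\partial p_k}(a_j-a_k)^2,$$
it is sufficient that each cross-price effect satisfy the scalar version of (4). Appendix B uses this test for the MNL and heteroscedastic exponomial models.

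The counterexample that proves (iv) ⇒ (i) is a duopoly with $O=\emptyset$. The failure persists when a sufficiently unattractive outside option is added.

**Corollary 1.** *Consider a model on $\mathcal N\cup\{*\}$. Suppose that it and its restriction to the face $x_*=0$ both satisfy Assumption (\*), and that the restriction is not regular. Then there is a duopoly with $O=\{*\}$ that has no equilibrium for all sufficiently large $q_*$.*

### 3.2 Nested Marginal Distribution Models

Let $\mathcal S$ be a family of nonempty proper subsets of $\mathcal N$ that contains all singletons. Assume that any two of its members are disjoint or nested.

Give each $S\in\mathcal S$ a distribution $G_S$ with a finite mean, supported on an interval, with a continuous positive density in the interior of that interval. For singletons, assume that the support is unbounded above. Write $Q_S(s)=G_S^{-1}(1-s)$ and $x(S)=\sum_{j\in S}x_j$. The *nested MDM* has
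$$C(x)=-v\cdot x-\sum_{S\in\mathcal S}\int_0^{x(S)}Q_S(s)\,ds.\tag{5}$$
With singletons only, this is MDM. With exponential distributions of suitable scales, it is the multi-level nested logit model.

**Theorem 2.** *Suppose that every $S\in\mathcal S$ satisfies:*

*C1. $sQ_S(s)$ is concave on $(0,1)$.*

*C2. $(1-s)Q_S(s)$ is convex on $(0,1)$.*

*Then the nested MDM satisfies Assumption (\*) and is regular. Hence every market has an equilibrium, however ownership cuts across the nests.*

Yan et al. impose C1 on the products and C2 on the outside option. Theorem 2 imposes both on every distribution. Both hold for any log-concave density [22, Corollary 1], so normal, logistic, extreme value, Laplace and exponential marginals can be combined freely.

Without nests, the equilibria have an explicit description.

**Proposition 2.** *Under the conditions of Theorem 2, let $\mathcal S$ consist of singletons and let marginal costs be constant. Put $I_j=-1/Q'_{\{j\}}(x_j)$. A price vector with the prescribed prices on $O$ is an equilibrium if and only if its shares satisfy*
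$$p_j-w_j=\frac{x_j}{I_j}+\frac{x(F)}{\sum_{k\notin F}I_k}\qquad\text{for every firm }F\text{ and every }j\in F.$$

For a monopolist this reduces to the markup formula in [22, Proposition 2].

## 4 Data-Driven Equilibrium Pricing

### 4.1 Estimating Nested Marginals

Each $R_k$ depends linearly on $C$, so concavity of all the $R_k$ is preserved by nonnegative combinations of regularization functions. The estimation approach of [22] can therefore be adapted to guarantee an equilibrium.

Fix $\mathcal S$ and $\varepsilon>0$. Fix also functions $Q^1,\dots,Q^D$ of the type in Section 3.2 that satisfy C1 and C2. Set
$$Q_S(s)=\sum_{i=1}^D\theta_{Si}Q^i(s)-\varepsilon\,\mathbf 1\{|S|=1\}\log s,\qquad\theta\ge0 .$$
Given observations $(p^\tau,x^\tau)$ with positive shares, solve
$$\min_{\theta\ge0,\;v,\;\lambda}\ \sum_\tau\sum_j\Big|\,v_j+\sum_{S\ni j}Q_S\big(x^\tau(S)\big)-\lambda_\tau-p^\tau_j\Big|.$$
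This is a linear program. After nests with $Q_S=0$ are dropped, every feasible solution satisfies the conditions of Theorem 2.

Two consequences hold for any data set. First, any price vector is a true equilibrium of the fitted model for the marginal costs recovered from (3). Second, the fitted model still has an equilibrium after any change of costs or ownership allowed in Section 3.1.

### 4.2 Matching General Substitution Patterns

A nesting structure restricts substitution patterns. Regularity does not restrict strictly positive cross-price effects at a given price.

**Proposition 3.** *Let $\bar p\in\mathbb R^{\mathcal N}$ and $\bar x\in\Delta^\circ$. Let $\bar H$ be symmetric, with zero row sums and strictly negative off-diagonal entries. There is a regular model satisfying Assumption (\*) with $x(\bar p)=\bar x$ and $H(\bar x)=\bar H$.*

For example, the shares and all price elasticities of a mixed logit model with a common price sensitivity can be reproduced at a base price by a model in which every market has an equilibrium.

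## 5 Conclusion

Under Assumption (\*), the existence of equilibrium for all ownership structures and convex costs is decided by $N+1$ monopoly problems. The shape conditions that make MDM pricing convex, when imposed on every marginal, therefore also support competition among multi-product firms.

We have not addressed uniqueness or the complexity of computing an equilibrium. Necessity for existence uses nonlinear costs. For constant marginal costs, we have proved that regularity is sufficient for existence, and that it is necessary and sufficient for the first-order conditions always to give best responses.

## Appendix A

We begin with two lemmas that hold under Assumption (\*). Let
$$\omega(s)=\sup\{|C(x)-C(x')|:x,x'\in\Delta,\ \|x-x'\|_1\le2s\},\qquad\Omega=\omega(1).$$
By uniform continuity, $\omega(s)\to0$ as $s\to0$.

**Lemma 1.** *For all $p$, $j$ and $k$, we have $x_j(p)(p_j-p_k)\le\omega(x_j(p))\le\Omega$. In particular, $R_k\le N\Omega$.*

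*Proof:* Moving the whole share of $j$ to $k$ cannot increase the objective in (1). ∎

**Lemma 2.** *Fix a nonempty $F\subsetneq\mathcal N$ and the prices outside $F$.*

*(a) The map $p_F\mapsto x_F(p)$ is a continuously differentiable bijection onto $\Delta_F^\circ$. Its inverse is $P=\nabla u$ for a function $u$ with $\nabla^2u=-H_{FF}^{-1}$.*

*(b) The entries of $H_{FF}^{-1}$ are nonnegative.*

*(c) Let $z(\xi)$ be the shares outside $F$ when the firm charges $P(\xi)$. Then $z(t\xi)\ge z(\xi)$ for $t\in(0,1)$.*

*Proof:* Let $V(p)$ be the optimal value in (1), so that $\nabla V=-x$ and $\nabla^2V=H$. The matrix $H_{FF}$ is positive definite, because the kernel of $H$ is spanned by $\mathbf 1$ and $F\ne\mathcal N$.

Fix $\xi\in\Delta_F^\circ$ and put $m=\min_jp_j$. Then
$$V(p)+\xi\cdot p_F\ \ge\ \sum_{j\in F}\xi_j(p_j-m)-\Big(1-\sum_{j\in F}\xi_j\Big)m-\max_\Delta C .$$
The fixed prices bound $m$ above, so the right side tends to infinity with $\|p_F\|$. The left side is strictly convex in $p_F$. It therefore has a unique minimizer $P(\xi)$, characterized by $x_F=\xi$. Let $u(\xi)$ be the minimum value. The inverse function theorem and the envelope theorem give (a).

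A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, which gives (b).

By (a) and (b), $\frac{d}{dt}P(t\xi)=-H_{FF}^{-1}\xi\le0$. Thus $P(t\xi)\ge P(\xi)$, and (c) follows by substitutability. ∎

### Proposition 1

*Proof:* For $y\in\Delta$ put
$$R_y(x)=(x-y)\cdot\pi(x)=\sum_ky_kR_k(x).$$
The model is regular exactly when every $R_y$ is concave.

Write $x_t=y+t(x-y)$. Since $\frac{d}{dt}C(x_t)=-R_y(x_t)/t$,
$$C(x)-C(x_t)=-\int_t^1R_y(x_s)\,\frac{ds}{s}.\tag{6}$$
If $R_y$ is concave, the left side of (6) is convex in $x$ for each $t\in(0,1)$. Conversely, if it is convex for each $t$, dividing by $1-t$ and letting $t\uparrow1$ shows that $-R_y$ is convex.

Taking Hessians, regularity is equivalent to
$$t^2\nabla^2C(x_t)\preceq\nabla^2C(x)\ \text{ on }\mathcal T\qquad\text{for all }x\in\Delta^\circ,\ y\in\Delta,\ t\in(0,1).$$
By (2), this is equivalent to $H(x_t)\succeq t^2H(x)$. Finally, a point $x'\in\Delta$ equals $x_t$ for some $y\in\Delta$ exactly when $x'\ge tx$. ∎

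### Theorem 1

*Proof:* We show (i) ⇔ (ii) ⇔ (iii), then (ii) ⇒ (iv) ⇒ (i).

**(i) ⇒ (ii).** Fix $\xi\in\Delta_F^\circ$ and $t\in(0,1)$. Put $x=(\xi,z(\xi))$ and $x'=(t\xi,z(t\xi))$. Lemma 2(c) gives $x'\ge tx$, so $H(x')\succeq t^2H(x)$ by Proposition 1.

Restricting to $F$ and inverting gives
$$t^2H_{FF}(x')^{-1}\preceq H_{FF}(x)^{-1}.$$
By Lemma 2(a), the function $\xi\mapsto u(\xi)-u(t\xi)$ is therefore concave. So is the pointwise limit
$$\lim_{t\uparrow1}\frac{u(\xi)-u(t\xi)}{1-t}=\xi\cdot P(\xi).$$

**(ii) ⇒ (i).** Take $F=\mathcal N\setminus\{k\}$ and $p_k=0$. The firm's revenue is then $R_k$.

**(ii) ⇔ (iii).** The revenue is continuously differentiable, with gradient $P(\xi)-H_{FF}^{-1}\xi$. Hence (3) says that profit is stationary in $\xi$, and (ii) implies (iii).

Conversely, given $\xi$, choose $w_F$ equal to this gradient. By (iii), the revenue lies below its tangent plane at $\xi$. Since $\xi$ is arbitrary, the revenue is concave.

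**(ii) ⇒ (iv).** Let $K$ be a common Lipschitz constant of the costs in the $\ell_1$ norm.

*Step 1: a truncated problem.* For $0<\delta<1/(2N+2)$ let $\Delta_\delta=\{x\in\Delta:x\ge\delta\mathbf 1\}$. For $x\in\Delta_\delta$, let $\mathcal G(x)$ consist of the vectors $g$ such that
$$g_j=\pi_j(x)-q_j\quad(j\in O),$$
$$g_F=\pi_F(x)-H_{FF}(x)^{-1}x_F-\gamma_F\ \text{ for some }\gamma_F\in\partial c_F(x_F)\quad(\text{each firm }F).$$
This correspondence is bounded, has a closed graph, and has nonempty convex values. Apply Kakutani's theorem to
$$(x,g)\mapsto\Big(\arg\max_{x'\in\Delta_\delta}g\cdot x'\Big)\times\mathcal G(x).$$
At a fixed point, with $\lambda=\max_jg_j$, we have $g_j=\lambda$ whenever $x_j>\delta$.

Put $p=\pi(x)-\lambda\mathbf 1$. Then $x(p)=x$ and
$$p_j\le q_j\quad(j\in O),\qquad p_F\le\gamma_F+H_{FF}^{-1}x_F,\tag{7}$$
with equality in each coordinate where $x_j>\delta$. By (ii), these conditions imply that each firm is maximizing its profit, given the other prices, among the deviations that leave all its shares at least $\delta$.

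It suffices to show that $p$ stays bounded as $\delta\downarrow0$. The shares are then bounded away from zero, so for small $\delta$ all of (7) holds with equality. By (ii), $p$ is then an equilibrium. In Steps 2–4, $m=\min_jp_j$ and all constants are independent of $\delta$.

*Step 2: $m$ is bounded below.* Some $j$ has $x_j\ge1/(N+1)>\delta$. By (7) and Lemma 2(b), either $p_j=q_j$ or $p_j\ge-K$. Lemma 1 gives $m\ge p_j-(N+1)\Omega$.

*Step 3: $m$ is bounded above.* With one firm, $O$ is nonempty and (7) gives the bound.

Otherwise, some firm has $x(F)\le1/2$. If $m\ge0$, Lemma 1 bounds its profit by $m/2+O(1)$. Let it deviate to the shares $\xi_j=3/(4|F|)$. Some $k\notin F$ then has share at least $1/(4N)$, so Lemma 1 gives
$$P_j(\xi)\ge p_k-4N\Omega\ge m-4N\Omega\qquad(j\in F).$$
The deviation earns at least $3m/4-O(1)$. Optimality forces $m\le O(1)$.

*Step 4: every price is bounded above.* Prices in $O$ are bounded by (7). Suppose that the claim fails for a firm $F$. Pass to a sequence $\delta\downarrow0$ along which the prices in a nonempty set $Z\subseteq F$ tend to infinity, while those in $F\setminus Z$ stay below some $T_0\ge0$. Since $m$ is bounded, Lemma 1 gives
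$$x(Z)\to0,\qquad\sum_{j\in Z}p_jx_j\to0 .$$

Let the firm cut all prices in $Z$ to $T=T_0+2K+1$. Its prices are now at most $T$, and all prices are bounded below. By substitutability and positivity of demand, each of its shares is at least a constant $s_0>0$. The deviation is thus allowed for small $\delta$.

Let $s\ge s_0$ be the new total share of $Z$. Every alternative outside $Z$ weakly loses share, and these losses total at most $s$. The firm therefore gains at least
$$Ts-T_0s-\sum_{j\in Z}p_jx_j-K\big(2s+x(Z)\big)\ \ge\ s_0-o(1).$$
This contradicts Step 1 and proves (iv).

**(iv) ⇒ (i).** Suppose that $R_k$ is not concave. By continuity there are $x^-,x^+\in\Delta^\circ$, with midpoint $\bar x$, such that
$$R_k(x^-)+R_k(x^+)>2R_k(\bar x).$$
After a small perturbation and relabeling, we may assume $x_k^-<x_k^+$. Let $L$ be the segment $[x^-,x^+]$ and put $\bar s=\bar x_k$.

Let firm $A$ own $\mathcal N\setminus\{k\}$ and let firm $B$ own $k$. The shares of $A$ determine $x$ affinely, so the costs
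$$c_A=K_A\,\mathrm{dist}(x,L),\qquad c_B=K_B\,|x_k-\bar s|$$
are convex and Lipschitz. Given $p_k$, firm $A$ chooses $x\in\Delta^\circ$ to maximize
$$R_k(x)+p_k(1-x_k)-K_A\,\mathrm{dist}(x,L).\tag{8}$$

*Firm $A$ never leaves $B$ a share near $\bar s$.* Let $\ell$ be the affine function with $\ell(x_k^\pm)=R_k(x^\pm)$. Suppose that a maximizer of (8) has $x_k\in[x_k^-,x_k^+]$. Compare it with $x^-$ and $x^+$, and average the two inequalities with the weights that reproduce $x_k$. The terms in $p_k$ cancel, leaving
$$R_k(x)-K_A\,\mathrm{dist}(x,L)\ge\ell(x_k).\tag{9}$$

We have $R_k(x)<\ell(x_k)$ near $\bar x$, and $\bar x$ is the only point of $L$ with $x_k=\bar s$. So there is $\eta\in(0,x_k^+-\bar s)$ such that (9) fails whenever both $|x_k-\bar s|\le\eta$ and $\mathrm{dist}(x,L)\le\eta$.

Fix $K_A$ with $K_A\eta>N\Omega+\max_{[0,1]}|\ell|$. By Lemma 1, (9) also fails when $\mathrm{dist}(x,L)>\eta$. Hence every best response of $A$, at every $p_k$, has $|x_k-\bar s|>\eta$.

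*Firm $B$ gains by moving to $\bar s$.* Suppose that $p$ is an equilibrium with shares $x$, and put $\mu=\min_{j\ne k}p_j$. Constants below are independent of $K_B$ and of $p$.

Let $\hat p$ be the price that gives $B$ the share $\bar s$. At that price some product of $A$ has share at least $(1-\bar s)/N$, so Lemma 1 gives $\hat p\ge\mu-O(1)$. We claim that
$$x_kp_k-\bar s\hat p\le O(1).\tag{10}$$

- Suppose that $x_k<\bar s$. Firm $A$ can secure nonnegative revenue, and its cost is bounded. By Lemma 1, its equilibrium revenue is at most $(1-x_k)\mu+N\Omega$. Since $1-x_k>1-\bar s$, it follows that $\mu\ge-O(1)$. Lemma 1 also gives $x_kp_k\le x_k\mu+\Omega$. The left side of (10) is therefore at most $(x_k-\bar s)\mu+O(1)\le O(1)$.
- Suppose that $x_k>\bar s$. Lemma 1 gives $\mu\ge p_k-\Omega/\bar s$, so the left side of (10) is at most $(x_k-\bar s)p_k+O(1)$. Comparing $x$ with $\bar x$ in (8) gives $(x_k-\bar s)p_k\le N\Omega-R_k(\bar x)$.

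This proves (10). The deviation loses a bounded amount of revenue and saves more than $K_B\eta$ in cost. For large $K_B$ it is profitable, so no equilibrium exists. ∎

The costs in this construction can be made increasing. Adding the same constant to all marginal costs in this duopoly gives the same game with all prices translated.

### Corollary 1

*Proof:* Use the duopoly just constructed for the restricted model. Suppose that the enlarged market has equilibria along a sequence $q_*\to\infty$.

At each equilibrium, the gradient of a firm's revenue is a subgradient of its cost. Lemma 2(b) then gives $p_F\ge-K\mathbf 1$. With two firms, Steps 3 and 4 use only this lower bound, Assumption (\*) and the optimality of each firm's prices. The firms' prices are therefore bounded, and we pass to a convergent subsequence.

Along any convergent sequence of firms' prices, Lemma 1 gives $x_*\to0$. Comparison with points of the face $x_*=0$ shows that every limit of the demands solves (1) on that face. Hence payoffs converge to those of the restricted model, both at the equilibria and at each fixed deviation. The limiting prices form an equilibrium of the restricted duopoly, a contradiction. ∎

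### Theorem 2

We use a standard fact about resistor networks [9]. Take a connected network with terminals $\mathcal N$. For $d\in\mathcal T$, let $E(d)$ be the least energy of a flow with injections $d$ at the terminals and zero injections elsewhere. The inverse of $E$, in the sense of (2), is the Schur complement of the network's Laplacian onto the terminals. Its off-diagonal entries are nonpositive.

*Proof:* Finite means make $C$ continuous on $\Delta$. In the interior,
$$d^\top\nabla^2C(x)d=\sum_{S\in\mathcal S}-Q_S'(x(S))\,d(S)^2,\tag{11}$$
which is positive definite because of the singleton terms.

At a boundary point, consider the derivative of $C$ toward the barycenter. A singleton with zero share contributes $-\infty$, since its support is unbounded above. Every other term is finite and convex, so it cannot contribute $+\infty$. Thus solutions of (1) are interior.

Form a tree on $\mathcal S\cup\{\mathcal N\}$ by joining each $S$ to its smallest strict superset, with resistance $-Q_S'(x(S))$. Take the singletons as terminals. The flow on the edge above $S$ is $d(S)$, so (11) is the energy $E(d)$. Hence $H$ has nonpositive off-diagonal entries, and Assumption (\*) holds.

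Finally,
$$R_k(x)=(x-e_k)\cdot v+\sum_{S\not\ni k}x(S)\,Q_S(x(S))-\sum_{S\ni k}\big(1-x(S)\big)Q_S(x(S)).$$
This is concave by C1 and C2, so Theorem 1 applies. ∎

### Proposition 2

*Proof:* By (2) and (11),
$$H=\mathrm{diag}(I)-\frac{II^\top}{\sum_kI_k}.$$
Substitution shows that the stated markups solve $H_{FF}(p_F-w_F)=x_F$, which is (3). These conditions are necessary because prices are unconstrained. They are sufficient by Theorem 1(iii). ∎

### Proposition 3

*Proof:* The matrix $\bar H$ is the Laplacian of a complete graph with positive weights. Let $E$ be the corresponding positive definite energy on $\mathcal T$, and put
$$E_\varepsilon(d)=E(d)-\varepsilon\sum_j\frac{d_j^2}{\bar x_j}.$$
For small $\varepsilon>0$ this form is positive definite. By continuity, its inverse $L_\varepsilon$ still has negative off-diagonal entries and is therefore a Laplacian. Define
$$C(x)=\varepsilon\sum_jx_j\log x_j+\tfrac12E_\varepsilon(x-\bar x)-v\cdot x,\qquad v_j=\bar p_j+\varepsilon\log\bar x_j .$$
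Then $x(\bar p)=\bar x$. The Hessian at $\bar x$ is $E$, so $H(\bar x)=\bar H$.

The entropy term makes demand interior. At any $x$, the Hessian is the energy of the network $L_\varepsilon$ with terminal $j$ attached to node $j$ by a resistor $\varepsilon/x_j$. This gives substitutability.

The entropy term contributes a concave function to each $R_k$, by Theorem 2 with exponential marginals. The convex quadratic term contributes a concave quadratic, and the linear term contributes an affine function. The model is therefore regular. ∎

## Appendix B

### Competition with the MNL and Exponomial Models

Under MNL, $\partial x_j/\partial p_k=x_jx_k$ for $j\ne k$. If $x'\ge tx$, then $x'_jx'_k\ge t^2x_jx_k$, so (4) holds. This recovers the known existence result for logit demand.

In the heteroscedastic exponomial model [3], utilities are $m_j-\zeta_j$, where $m_j=v_j-p_j$ and the $\zeta_j$ are independent exponential variables with rates $\beta_j>0$. The maximum utility has distribution function
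$$\Phi(r)=\prod_l\min\{1,e^{\beta_l(r-m_l)}\},$$
and the shares are $x_j=\beta_j\int_{-\infty}^{m_j}\Phi(r)\,dr>0$. Differentiating gives, for $j\ne k$,
$$\frac{\partial x_j}{\partial p_k}=\beta_j\beta_k\int_{-\infty}^{\min(m_j,m_k)}\Phi(r)\,dr=\min\{\beta_kx_j,\ \beta_jx_k\}.\tag{12}$$

To check Assumption (\*), let $V(p)$ be the expected maximum utility and put
$$C(x)=\sup_p\{-p\cdot x-V(p)\}.$$
Since $V(p)+\min_jp_j$ is bounded, $C$ is finite on $\Delta$. A finite, lower semicontinuous convex function on a polytope is continuous. The coercivity argument in Lemma 2 shows that demand maps onto $\Delta^\circ$. The derivatives in (12) are continuous and positive, so the inverse function theorem gives the required Hessian of $C$. Thus Assumption (\*) holds.

If $x'\ge tx$, each cross-price effect in (12) at $x'$ is at least $t\ge t^2$ times its value at $x$. By Proposition 1 the model is regular. Hence, for arbitrary rates, every firm's revenue is concave in its own shares and every market has an equilibrium.
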